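\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Spectral Criterion for Additivity, with Applications to Unbalanced Random Quantum Channels in the Linear Regime and to Depolarizing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

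\begin{document}
\maketitle

\begin{abstract}
We prove that the minimum output entropy and the Holevo capacity of a channel with $n$-dimensional output are additive with every other channel, provided that its outputs are bounded below by $\I/(2n)$ and that it lies within $10^{-3}/\sqrt n$ of the completely depolarizing channel as an operator between Hilbert--Schmidt spaces. The order $n^{-1/2}$ is optimal. It is also the exact order of the depolarizing parameter that restores additivity for all channels with $n$-dimensional output. The criterion gives additivity, with high probability, for large Haar random channels whose input, output and ancilla dimensions satisfy $nk\geq 10^8(m+\min(n,k))^2$. In this part of the linear regime we determine the classical capacity, and the entanglement cost of the associated random states. In the rest of the linear regime we show that violations of additivity are bounded, uniformly in the second channel.
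\end{abstract}

\section{Introduction}

Random quantum channels are best known as a source of counterexamples. We show that, in a wide range of dimensions, they are also a source of channels whose classical capacity can be computed.

The classical capacity of a channel is the regularization of its Holevo capacity $\chi$. Regularization would be unnecessary if $\chi$ were additive under tensor products or, equivalently \cite{shor04}, if the minimum output entropy $\Hmin$ were. Hayden and Winter \cite{hw} disproved additivity for R\'enyi entropies of order $p>1$, and Hastings \cite{hastings} did so for the von Neumann entropy; see also \cite{asw,bcn}. Unbounded violations are now known \cite{wang}. All these examples pair a channel $\Phi$ with its complex conjugate $\ol\Phi$, and use a Bell state as the input.

Collins and Nechita \cite{cn} computed the spectrum of the Bell output for Haar random channels with input, output and ancilla dimensions $m,n,k$. They singled out the \emph{linear regime} $m\sim bn$, $k\sim cn$, where the bulk of the spectrum creates an entropy defect of order one. They asked whether additivity is violated in this regime, and whether it could yield larger violations. A negative answer has to exclude all inputs. To determine the capacity it must also cover any number of uses of the channel, and net arguments cannot do so, because the number of parameters grows exponentially while the amount of randomness stays fixed.

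For arbitrarily many uses of such a channel, the results we know of are bounds: the weak multiplicativity theorem of Montanaro \cite{montanaro} and the additivity rates of Fukuda and Nechita \cite{fn}. For unital channels, Fukuda and Gour \cite{fg} gave an additive bound in terms of the second singular value. Exact additivity with an arbitrary partner is known for entanglement breaking channels \cite{shor02} and their complements, and for depolarizing channels \cite{king}. It was recently proved when the input or the output is a qubit \cite{zw,af}, and for the entanglement of formation of isotropic states \cite{fang}. Closest in spirit to our work is the low-noise theorem of Zhang and Fang \cite{zf}. It requires the outputs of the complementary channel to be within a trace distance of each other that is exponentially small in the input dimension. None of these additivity results applies in the linear regime.

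Our main result is deterministic. For a channel $\Phi:\M_m\to\M_n$, put
\begin{equation}\label{eq:eps}
\eps(\Phi)=n\,\max_{Y\neq0}\frac{\|\Phi(Y)-\trace(Y)\,\I/n\|_2^2}{\|Y\|_2^2}.
\end{equation}
We prove that if $\eps(\Phi)\leq10^{-6}$ and all output states of $\Phi$ are at least $\I/(2n)$, then $\Phi$ and its complement are additive with every channel, for both $\Hmin$ and $\chi$ (Theorem \ref{thm:main}). The statement becomes false if $10^{-6}$ is replaced by a large enough absolute constant. The method has three applications.
\begin{itemize}
\item If $nk\geq10^8(m+\min(n,k))^2$, a Haar random channel is exactly additive with every channel, with probability tending to one as $\min(n,k)\to\infty$ (Theorem \ref{thm:random}). The partner may depend on the sample. For instance, in the linear regime with $c>10^8(1+b)^2$, the classical capacity equals $\chi$ and tends to $1/(2c)$ (Theorem \ref{thm:capacity}).
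\item For all $b,c>0$, the violation that any partner can produce in the linear regime is asymptotically bounded by a constant depending only on $b$ and $c$ (Theorem \ref{thm:capacity}). We do not prove that it vanishes for all $b$ and $c$. In particular, the balanced case $n=k$ remains open.
\item Depolarizing noise with parameter $\lambda\leq10^{-3}/\sqrt n$ restores additivity for \emph{every} channel with $n$-dimensional output, and this fails for $\lambda\geq K/\sqrt n$, where $K$ is an absolute constant (Theorem \ref{thm:noise}). By comparison, breaking entanglement requires $\lambda\leq1/(n+1)$.
\end{itemize}

The idea is to show that the output of the channel never has more mutual information with a reference system than the outcome of a Gaussian measurement of the input. We split the joint input state into a bounded part and a large part. On the bounded part a second moment comparison suffices, and the smallness of $\eps(\Phi)$ absorbs all constants. On the large part both informations can be of order $\log m$ while differing only by $O(1)$, so this part has to be matched with coefficient exactly one.

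Section \ref{sec:tools} reduces additivity to this comparison and collects the tools. Section \ref{sec:criterion} proves the criterion. We verify it for random channels in Section \ref{sec:random} and prove its optimality in Section \ref{sec:noise}. Section \ref{sec:capacity} computes capacities and entanglement costs.

\section{Comparing a channel with a measurement: techniques and first examples}\label{sec:tools}

All Hilbert spaces are finite dimensional and logarithms are natural. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\|\cdot\|$ for the operator norm, and $H$, $D$, $I(\cdot:\cdot)$ for entropy, relative entropy and mutual information. A channel $\Phi:\M_m\to\M_n$ has the form $\Phi(X)=\trace_E VXV^*$ for an isometry $V$ from $A=\C^m$ to $B\otimes E=\C^n\otimes\C^k$. Its complement is $X\mapsto\trace_B VXV^*$.

The entanglement of formation $E_F$ is the least average entanglement entropy of a decomposition into pure states. It is convex, and bounded by the entropy of either marginal. The classical capacity is $C(\Phi)=\lim_r\chi(\Phi^{\otimes r})/r$, and the entanglement cost is $E_C(\omega)=\lim_rE_F(\omega^{\otimes r})/r$ \cite{hht}. We use the identity \cite{msw}
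\begin{equation}\label{eq:msw}
\chi(\Phi)=\max_\alpha\,\big[H(\Phi(\alpha))-E_F(V\alpha V^*)\big],
\end{equation}
where $\alpha$ runs over input states.

\subsection{Channels dominated by measurements}

Let $\rho$ be a state on $A\otimes R$, and let $\sigma=\trace_A\rho$. A measurement on $A$ is a random matrix $M_x\geq0$ with $\E M_x=\I$. It leaves on $R$ the matrix $\rho_x=\trace_A[(M_x\otimes\I)\rho]$, of trace $p_x$. The classical correlation of Henderson and Vedral \cite{hv} is
\[
J(\rho)=\sup_M\big[H(\sigma)-\E\,p_xH(\rho_x/p_x)\big]=\sup_M\E\,p_xD(\rho_x/p_x\|\sigma).
\]

\begin{definition}
A channel $\Phi$ is \emph{dominated} if $I(B:R)_{(\Phi\otimes\id)(\rho)}\leq J(\rho)$ for every $R$ and every state $\rho$ on $A\otimes R$. It is \emph{strongly additive} if, for every channel $\Psi$,
\[
\Hmin(\Phi\otimes\Psi)=\Hmin(\Phi)+\Hmin(\Psi)\quad\text{and}\quad\chi(\Phi\otimes\Psi)=\chi(\Phi)+\chi(\Psi).
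\]
\end{definition}

By data processing, entanglement breaking channels are dominated. If $\Phi$ is dominated, so is $\Theta\circ\Phi\circ\Lambda$ for all channels $\Theta$ and $\Lambda$. Indeed, $\Theta$ cannot increase the mutual information, and $\Lambda$ followed by a measurement is a measurement.

The next proposition is the argument of Shor \cite{shor02} and of Vidal, D\"ur and Cirac \cite{vdc} for entanglement breaking channels, written so that it uses only domination.

\begin{proposition}\label{prop:dom}
Suppose that $\Phi$ or its complement is dominated. Then every state $\omega$ on $B\otimes E\otimes B'\otimes E'$ whose marginal on $B\otimes E$ is supported on the range of $V$ satisfies
\begin{equation}\label{eq:ssa}
E_F(BB':EE')\geq E_F(B:E)+E_F(B':E').
\end{equation}
Moreover, $\Phi$ is strongly additive, $C(\Phi)=\chi(\Phi)$, and $E_C=E_F$ for all states supported on the range of $V$.
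\end{proposition}

\begin{proof}
Inequality \eqref{eq:ssa} is symmetric in the two parties, so in proving it we may assume that $\Phi$ is dominated. Let $\omega$ first be pure. It is the image under $V$ of a pure state on $A\otimes B'\otimes E'$, whose marginal on $A\otimes B'$ we call $\rho$. A measurement on $A$ decomposes $\omega_{B'E'}$ into states with marginals $\rho_x/p_x$ on $B'$. Convexity of $E_F$ therefore gives one half of the Koashi--Winter identity \cite{kw}:
\begin{equation}\label{eq:kw}
H(B')-J(\rho)\geq E_F(B':E').
\end{equation}
Hence $H(BB')=H(B)+H(B')-I(B:B')\geq E_F(B:E)+E_F(B':E')$. For mixed $\omega$, apply this to each vector of an optimal decomposition and use convexity again.

Now let $B'$ and $E'$ be the output and the ancilla of $\Psi$. Any state supported on the range of $V$ has $E_F\geq\Hmin(\Phi)$, and likewise for $\Psi$. So \eqref{eq:ssa} shows that $\Hmin$ is superadditive. Together with \eqref{eq:msw} and $H(BB')\leq H(B)+H(B')$, it shows that $\chi$ is subadditive. Product inputs give the reverse inequalities. The last two claims follow by removing one tensor factor at a time.
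\end{proof}

\subsection{Integral formulas for the relative entropy}

Let $\phi(x)=x-\log(1+x)$ for $x>-1$. For states $\omega$ and $\tau$ with $\tau$ invertible,
\begin{equation}\label{eq:int}
D(\omega\|\tau)=\int_0^\infty\trace\phi(W_z)\,dz,\qquad W_z=(\tau+z)^{-1/2}(\omega-\tau)(\tau+z)^{-1/2}>-\I.
\end{equation}
Indeed, the integrand is minus the derivative of $\trace(\omega+z)(\log(\omega+z)-\log(\tau+z))$, and this function tends to $0$ as $z\to\infty$.

For upper bounds we have to remove the singularity of $\phi$ at $-1$. We do so using the monotonicity of the Hessian of the entropy, a device also used in \cite{gr}.

\begin{lemma}\label{lem:upper}
Let $\omega$ and $\tau$ be states, and let $\tau\geq\tau_0>0$. Suppose that for all $z>0$,
\[
(\tau_0+z)^{-1/2}(\omega-\tau)(\tau_0+z)^{-1/2}=X_z+P_z,
\]
where $X_z$ is Hermitian, $P_z\geq0$, and both are continuous in $z$. Then
\[
D(\omega\|\tau)\leq\int_0^\infty\big[(e-1)\|X_z\|_2^2+\trace P_z\big]\,dz.
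\]
\end{lemma}

\begin{proof}
Put $\Delta=\omega-\tau$ and $F(t)=D(\tau+t\Delta\|\tau)=\int_0^\infty\trace\phi(tW_z)\,dz$. For $0\leq t<1$ we have $F''(t)=\int_0^\infty\trace[(\Delta(\tau+t\Delta+z)^{-1})^2]\,dz$. After rescaling $z$, this reads
\[
\psi(t):=(1-t)F''(t)=\int_0^\infty\trace\Big[\Big(\Delta\big(\tau+\tfrac{t}{1-t}\,\omega+z\big)^{-1}\Big)^2\Big]dz .
\]
Since $\trace(\Delta Z\Delta Z)$ is increasing in $Z\geq0$, the function $\psi$ is nonincreasing. Let $t_0=1-1/e$. As $F(0)=F'(0)=0$ and $1-e^{-v}\leq v$,
\[
F(1)=\int_0^1\psi(v)\,dv\leq\int_0^1\psi(1-e^{-v})\,dv=F'(t_0)=\int_0^\infty\trace f(W_z)\,dz,
\]
where $f(x)=t_0x^2/(1+t_0x)$.

On $[-1,\infty)$ we have $f(x)\leq(e-1)x^2$ and $f'\leq1$. Comparing $f(w)$ with $f(\max(w',-1))$ gives
\[
f(w)\leq(e-1)w'^2+(w-w')\qquad\text{whenever }w\geq-1\text{ and }w\geq w'.
\]
The matrix $U=(\tau_0+z)^{1/2}(\tau+z)^{-1/2}$ is a contraction, and $W_z=U^*X_zU+U^*P_zU$. By Weyl's monotonicity theorem, the last inequality applies to the ordered eigenvalues of $W_z$ and of $U^*X_zU$. Summing over them gives $\trace f(W_z)\leq(e-1)\|X_z\|_2^2+\trace P_z$.
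\end{proof}

\subsection{Truncating a bipartite state}\label{sec:trunc}

Fix a state $\rho$ on $A\otimes R$, with marginals $\alpha$ on $A$ and $\sigma$ on $R$. We restrict $R$ to the support of $\sigma$, so that $\sigma$ is invertible. For $z>0$, let
\[
\rho_z=\big(\I\otimes(\sigma+z)^{-1/2}\big)\,\rho\,\big(\I\otimes(\sigma+z)^{-1/2}\big),\qquad s_z=\trace_A\rho_z=\sigma(\sigma+z)^{-1}\leq\I .
\]
Given a level $u>0$, functional calculus splits $\rho_z$ into a bounded part $\rho_z\wedge u$ and a large part $(\rho_z-u)_+$. We set
\[
Y_z(u)=\rho_z\wedge u-\alpha\otimes s_z,\qquad h_z(u)=\trace_A(\rho_z-u)_+ ,
\]
and we measure the two parts by the finite quantities
\[
Q(u)=\int_0^\infty\|Y_z(u)\|_2^2\,dz,\qquad M(u)=\int_0^\infty\trace(\rho_z-u)_+\,dz .
\]
All error terms will be controlled by
\[
N(u)=\trace(\rho-u\,\I\otimes\sigma)_+ ,
\]
which is nonincreasing in $u$ and at most $1$. This function also appears in Frenkel's formula for the relative entropy \cite{frenkel}.

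\begin{lemma}\label{lem:trunc}
\begin{enumerate}
\item If $f$ is continuous, piecewise $C^1$ and nondecreasing, with $f(0)=0$, then
\[
\int_0^\infty\trace f(\rho_z)\,dz=\int_0^\infty f'(v)N(v)\,\frac{dv}{v}.
\]
In particular, $M(u)=\int_u^\infty N(v)\,dv/v$.
\item For $u>0$, we have $\int_0^\infty\|h_z(u)\|_2^2\,dz\leq N(u)$.
\item For $v\geq u>1$, we have $N(u)\leq\dfrac{u}{(u-1)^2}\,Q(u)$ and $Q(v)\leq\Big(\dfrac{v-1}{u-1}\Big)^2Q(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_z$ be the spectral projection of $\rho_z$ for $(u,\infty)$, and let $r_z(u)$ be its rank. By Sylvester's law of inertia, $r_z(u)$ is the number of eigenvalues of $\rho-u\,\I\otimes\sigma$ that exceed $uz$. Hence
\begin{equation}\label{eq:rank}
u\int_0^\infty r_z(u)\,dz=N(u).
\end{equation}
Since $\trace f(\rho_z)=\int_0^\infty f'(v)r_z(v)\,dv$, the first item follows.

For the second item, let $F(z)=\trace(\rho_z-u)_+=\trace(\Pi_z\rho_z)-u\,r_z(u)$. This function is continuous and bounded, and it vanishes for large $z$. The number $u$ is an eigenvalue of $\rho_z$ for only finitely many $z$. At all other points, $F'(z)=-\trace[\Pi_z\rho_z(\I\otimes(\sigma+z)^{-1})]$, so that
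\[
(zF(z))'=\trace[\Pi_z\rho_z(\I\otimes s_z)]-u\,r_z(u).
\]
Integrating and using \eqref{eq:rank}, we get $\int_0^\infty\trace[\Pi_z\rho_z(\I\otimes s_z)]\,dz=N(u)$. Now $0\leq h_z(u)\leq s_z$ and $(\rho_z-u)_+\leq\Pi_z\rho_z$, which gives
\[
\|h_z(u)\|_2^2\leq\trace[h_z(u)s_z]\leq\trace[\Pi_z\rho_z(\I\otimes s_z)].
\]

For the third item, $\alpha\otimes s_z\leq\I$ implies $\Pi_zY_z(u)\Pi_z\geq(u-1)\Pi_z$. Therefore $(u-1)^2r_z(u)\leq\|Y_z(u)\|_2^2$, and \eqref{eq:rank} gives the bound on $N(u)$. The bound on $Q(v)$ follows from
\[
\|Y_z(v)-Y_z(u)\|_2\leq(v-u)\sqrt{r_z(u)}\leq\frac{v-u}{u-1}\,\|Y_z(u)\|_2 .\qedhere
\]
\end{proof}

\section{A spectral criterion for additivity}\label{sec:criterion}

We keep the notation of Section \ref{sec:trunc}. We bound $J(\rho)$ from below and the mutual information at the output from above. In both bounds, $M$ appears with coefficient one.

Splitting a matrix into an $L^2$ part and an $L^1$ part is familiar from noncommutative Khintchine inequalities \cite{lpp}. The use of low moments to show that a random measurement is informative goes back to \cite{ae}.

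\begin{proposition}\label{prop:lower}
Every state $\rho$ satisfies $J(\rho)\geq M(32)+Q(32)/110$.
\end{proposition}

\begin{proof}
Let $g$ be a standard complex Gaussian vector in $\C^m$. Then $gg^*$ is a measurement. For a matrix $Z=\sum_{i,j}e_ie_j^*\otimes Z_{ij}$ on $A\otimes R$, write $Z_g=\sum_{i,j}\ol{g_i}\,g_jZ_{ij}$. Let $p=g^*\alpha g$, so that $p>0$ almost surely and $\E p=1$. Put $u=32$, and abbreviate $Y=Y_z(u)$ and $P=(\rho_z-u)_+$. Then $\rho_z-\alpha\otimes s_z=Y+P$ and $Y_g\geq-p\,\I$. By \eqref{eq:int} and the convexity inequality $\phi(x)\geq2\phi(x/2)$,
\begin{equation}\label{eq:J}
J(\rho)\geq\E\,pD(\rho_g/p\|\sigma)\geq\int_0^\infty\E\,2p\trace\phi\Big(\frac{Y_g+P_g}{2p}\Big)\,dz .
\end{equation}

We first separate the large part. Since $2p+Y_g\geq p\,\I$,
\begin{align*}
2p\trace\phi\Big(\frac{Y_g+P_g}{2p}\Big)-2p\trace\phi\Big(\frac{Y_g}{2p}\Big)
&=\trace P_g-2p\log\frac{\det(2p+Y_g+P_g)}{\det(2p+Y_g)}\\
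&\geq\trace P_g-2p\log\det(\I+P_g/p).
\end{align*}
Let $P=\sum_j\mu_jv_jv_j^*$ be a spectral decomposition. Then $P_g=\sum_j\mu_jw_jw_j^*$, where $w_j=(g^*\otimes\I)v_j$ and $\E|w_j|^2=1$. Hadamard's inequality, applied to the identity plus the Gram matrix of the vectors $\sqrt{\mu_j/p}\,w_j$, gives
\[
\det(\I+P_g/p)\leq\prod_j\big(1+\mu_j|w_j|^2/p\big).
\]
The function $(p,x)\mapsto p\log(1+x/p)$ is jointly concave. By Jensen's inequality,
\begin{equation}\label{eq:heavy}
\E\,2p\trace\phi\Big(\frac{Y_g+P_g}{2p}\Big)\geq\E\,2p\trace\phi\Big(\frac{Y_g}{2p}\Big)+\trace P-2\trace\log(\I+P).
\end{equation}

We turn to the bounded part. For $x>-1$ we have $\phi(x)=x^2\int_0^1t(1+tx)^{-1}dt$, and $(1+tx)^{-1}\geq2a-a^2(1+tx)$ for every real $a$. Hence $\phi(x)\geq(a-a^2/2)x^2-a^2x^3/3$. The choice $a=p/15$ gives
\begin{equation}\label{eq:cubic}
2p\trace\phi\Big(\frac{Y_g}{2p}\Big)\geq\frac1{30}\trace Y_g^2-\frac1{900}\Big(p\trace Y_g^2+\frac13\trace Y_g^3\Big).
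\end{equation}
Let $y=\trace_AY=-h_z(u)\leq0$, and let $\Gamma$ denote transposition on $A$. Wick's formula yields
\begin{align*}
\E\trace Y_g^2&=\|y\|_2^2+\|Y\|_2^2,\\
\E\,p\trace Y_g^2&=\|y\|_2^2+\|Y\|_2^2+2\trace[(\alpha\otimes y)Y]+2\trace[(\alpha\otimes\I)Y^2],\\
\E\trace Y_g^3&=\trace y^3+3\trace[(\I\otimes y)Y^2]+\trace Y^3+\trace(Y^\Gamma)^3 .
\end{align*}
Since $\|\alpha\|\leq\|\alpha\|_2\leq1$, the second line is at most $2\|y\|_2^2+4\|Y\|_2^2$. In the third line the first two terms are nonpositive, and $Y\leq u\,\I$. The map $X\mapsto\trace(X)\I-X^T$ is completely positive, because its Choi matrix is the identity minus the flip. Therefore
\[
Y^\Gamma\leq(\rho_z\wedge u)^\Gamma\leq\I\otimes\trace_A(\rho_z\wedge u)\leq\I .
\]
As $\|Y^\Gamma\|_2=\|Y\|_2$, the third line is at most $(u+1)\|Y\|_2^2=33\|Y\|_2^2$. Taking expectations in \eqref{eq:cubic},
\begin{equation}\label{eq:light}
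\E\,2p\trace\phi\Big(\frac{Y_g}{2p}\Big)\geq\Big(\frac1{30}-\frac2{900}\Big)\|y\|_2^2+\Big(\frac1{30}-\frac{15}{900}\Big)\|Y\|_2^2\geq\frac1{60}\|Y\|_2^2 .
\end{equation}

It remains to integrate the logarithm in \eqref{eq:heavy}. By items 1 and 3 of Lemma \ref{lem:trunc},
\[
\int_0^\infty\trace\log(\I+P)\,dz=\int_u^\infty\frac{N(v)\,dv}{v(1+v-u)}\leq\frac{\log u}{u-1}\,N(u)\leq\frac{u\log u}{(u-1)^3}\,Q(u).
\]
Combining this with \eqref{eq:J}, \eqref{eq:heavy} and \eqref{eq:light}, we obtain
\[
J(\rho)\geq M(32)+\Big(\frac1{60}-\frac{64\log32}{31^3}\Big)Q(32).
\]
The coefficient of $Q(32)$ is $0.0092\ldots>1/110$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\Phi:\M_m\to\M_n$ be a channel. Put $\eps=\eps(\Phi)$, $\omega=(\Phi\otimes\id)(\rho)$ and $\kappa=2(e-1)$. For every $u>0$,
\begin{equation}\label{eq:up0}
D\big(\omega\,\|\,\tfrac{\I}{n}\otimes\sigma\big)\leq M(u)+\kappa N(u)+2\kappa\eps u .
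\end{equation}
If $\Phi(\alpha)\geq\I/(2n)$, then also
\begin{equation}\label{eq:up1}
I(B:R)_\omega\leq M(u)+\kappa N(u)+\kappa\eps\,Q(u).
\end{equation}
\end{proposition}

\begin{proof}
Let $L(X)=\Phi(X)-\trace(X)\I/n$. Take $\xi=0$ for \eqref{eq:up0} and $\xi=\alpha$ for \eqref{eq:up1}. In both cases the left-hand side is $D(\omega\|\tau)$, where
\[
\tau=\big(\I/n+L(\xi)\big)\otimes\sigma\geq\tau_0:=\frac{\I\otimes\sigma}{2n},\qquad\omega-\tau=(L\otimes\id)(\rho-\xi\otimes\sigma).
\]
Put $Z_z=\rho_z\wedge u-\xi\otimes s_z$. Multiplying $\omega-\tau$ on both sides by $(\tau_0+z/(2n))^{-1/2}$ gives
\[
2n(L\otimes\id)(\rho_z-\xi\otimes s_z)=2n\Big[(L\otimes\id)(Z_z)-\frac{\I}{n}\otimes h_z(u)\Big]+2n(\Phi\otimes\id)\big((\rho_z-u)_+\big).
\]
The last term is positive and has trace $2n\trace(\rho_z-u)_+$. The two terms in the bracket are orthogonal, because the values of $L$ are traceless. The norm of $L$ between Hilbert--Schmidt spaces does not change when we tensor with the identity. So the squared norm of the bracket is at most $(\eps\|Z_z\|_2^2+\|h_z(u)\|_2^2)/n$. Lemma \ref{lem:upper}, with integration variable $z/(2n)$, now gives
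\[
D(\omega\|\tau)\leq M(u)+\kappa\int_0^\infty\big(\|h_z(u)\|_2^2+\eps\|Z_z\|_2^2\big)\,dz .
\]
We conclude with Lemma \ref{lem:trunc}. The integral of $\|Z_z\|_2^2$ equals $Q(u)$ if $\xi=\alpha$, and it equals $2\int_0^uN(v)\,dv\leq2u$ if $\xi=0$.
\end{proof}

The main result follows by using the two propositions at different truncation levels. The gap between the levels pays for the term $\kappa N(u)$.

\begin{theorem}\label{thm:main}
Let $\Phi:\M_m\to\M_n$ be a channel such that $\eps(\Phi)\leq10^{-6}$ and $\Phi(\alpha)\geq\I/(2n)$ for every state $\alpha$. Then $\Phi$ is dominated. Consequently, all conclusions of Proposition \ref{prop:dom} hold for $\Phi$, for every channel of the form $\Theta\circ\Phi\circ\Lambda$, and for their complements. In particular, all these channels are strongly additive.
\end{theorem}

\begin{proof}
We have $\kappa<3.44<\log32$. Since $N$ is nonincreasing, Lemma \ref{lem:trunc} gives
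\[
M(32)-M(1024)\geq N(1024)\log32\geq\kappa N(1024),\qquad Q(1024)\leq33^2\,Q(32).
\]
Moreover $33^2\kappa\,\eps(\Phi)<0.004<1/110$. By \eqref{eq:up1} with $u=1024$ and by Proposition \ref{prop:lower},
\[
I(B:R)_\omega\leq M(32)+\frac{Q(32)}{110}\leq J(\rho).\qedhere
\]
\end{proof}

For a general channel, the same estimates limit the size of a violation.

\begin{theorem}\label{thm:bounded}
Let $\Phi:\M_m\to\M_n$ be any channel, and put $\gamma=\log(1+\eps(\Phi))+10$. For every channel $\Psi$,
\[
\Hmin(\Phi\otimes\Psi)\geq\log n+\Hmin(\Psi)-\gamma\quad\text{and}\quad\chi(\Phi\otimes\Psi)\leq\chi(\Psi)+\gamma .
\]
\end{theorem}

\begin{proof}
Take $u=1/(8(1+\eps))$ in \eqref{eq:up0}. Since $N\leq1$, we have $M(u)\leq M(32)+\log(32/u)$. By Proposition \ref{prop:lower},
\[
\log n+H(R)-H(BR)=D\big(\omega\,\|\,\tfrac\I n\otimes\sigma\big)\leq J(\rho)+\log(256(1+\eps))+\tfrac54\kappa\leq J(\rho)+\gamma .
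\]
By \eqref{eq:kw} and convexity, $E_F(BB':EE')\geq\log n-\gamma+E_F(B':E')$ for the states considered in Proposition \ref{prop:dom}. Both claims follow as in that proposition, using $H(B)\leq\log n$.
\end{proof}

\section{Random channels with unbalanced output and ancilla}\label{sec:random}

In this section $V:\C^m\to\C^n\otimes\C^k$ is a Haar distributed isometry and $\Phi(X)=\trace_EVXV^*$. This is the model of \cite{cn}. We write $K$ for absolute constants, which may change from line to line. The estimates below follow standard arguments. The moment comparison in their proof is due to Haagerup and Thorbj{\o}rnsen \cite{ht} and Pisier \cite{pisier}.

\begin{proposition}\label{prop:random}
Suppose that $m\leq10^{-4}nk$. With probability at least $1-Ke^{-\sqrt n/K}$,
\[
\eps(\Phi)\leq100\,\frac{(m+n)^2}{nk},
\]
and, if $k\geq10^4(m+n)$, also $\I/(2n)\leq\Phi(\alpha)\leq2\,\I/n$ for every state $\alpha$.
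\end{proposition}

\begin{proof}
Let $G$ be an $nk\times m$ standard complex Gaussian matrix, with blocks $G_1,\dots,G_k$ of size $n\times m$. We may take $V=G(G^*G)^{-1/2}$. Then
\[
\Phi(X)=\Phi_G(TXT),\qquad\Phi_G(X)=\frac1{nk}\sum_{i=1}^kG_iXG_i^*,\qquad T=\Big(\frac{G^*G}{nk}\Big)^{-1/2}.
\]

By Chernoff's bound, an average of $r$ independent standard exponential variables differs from $1$ by more than $1/25$ with probability at most $2e^{-r/1300}$. For unit vectors $x$ and $y$, the quantities $|Gx|^2/(nk)$ and $n\,y^*\Phi_G(xx^*)y$ are such averages, with $r=nk$ and $r=k$ respectively. The unit sphere of $\C^m$ has a $1/4$-net with at most $81^m$ points, and the norm of a Hermitian form is at most twice its largest absolute value on this net. Note that $10^{-4}\log81<1/2000$. Outside an event of probability $Ke^{-n/K}$ we therefore have $\|T^{-2}-\I\|\leq2/25$, and hence $\|T^2-\I\|\leq1/10$. If $k\geq10^4(m+n)$, nets in both $x$ and $y$ give in the same way $\|n\Phi_G(xx^*)-\I\|\leq4/25$ for all unit vectors $x$. This proves the bounds on $\Phi(\alpha)$.

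Next, put $S(G,G')=\sum_iG_i\otimes\ol{G_i'}$, where $G'$ is an independent copy of $G$. As an operator between Hilbert--Schmidt spaces, $nk(\Phi_G-\E\Phi_G)$ is $S_0=S(G,G)-\E S(G,G)$. The pair $G_\pm=(G\pm G')/\sqrt2$ has the same law as $(G,G')$, and
\[
S(G,G)-S(G',G')=S(G_+,G_-)+S(G_-,G_+).
\]
By Jensen's inequality, $\E\|S_0\|^{2q}\leq2^{2q}\,\E\|S\|^{2q}$ for every integer $q\geq1$, where $S=S(G,G')$.

Wick's formula writes $\E\trace(G_1G_1^*)^q=\sum_\pi w(\pi)$, a sum over the permutations of $q$ elements in which each $w(\pi)$ is a monomial in $m$ and $n$. With $\#$ denoting the number of cycles, it also gives
\[
\E\trace(SS^*)^q=\sum_{\pi,\pi'}k^{\#(\pi^{-1}\pi')}w(\pi)w(\pi')\leq k^q\big(\E\trace(G_1G_1^*)^q\big)^2\leq k^qn^2\big(\E\|G_1\|^{2q}\big)^2 .
\]
Gordon's bound for the real and imaginary parts of $G_1$, together with Gaussian concentration \cite{ds}, gives $(\E\|G_1\|^{2q})^{1/(2q)}\leq2\sqrt{m+n}+K\sqrt q$. For $q=\lceil\sqrt n\,\rceil$ we obtain
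\[
\big(\E\|S_0\|^{2q}\big)^{1/(2q)}\leq(8+o(1))\sqrt k\,(m+n)
\]
as $n\to\infty$, uniformly in $m$ and $k$. By Markov's inequality, $\|S_0\|\leq9\sqrt k\,(m+n)$ with probability at least $1-Ke^{-\sqrt n/K}$.

Finally, $\Phi(Y)-\trace(Y)\I/n$ is the orthogonal projection of $\Phi(Y)$ onto the traceless matrices, and the values of $\E\Phi_G$ are multiples of $\I$. Its Hilbert--Schmidt norm is therefore at most that of $(\Phi_G-\E\Phi_G)(TYT)$. Thus
\[
\eps(\Phi)\leq\frac{n\|S_0\|^2\|T\|^4}{(nk)^2}\leq81\cdot1.21\cdot\frac{(m+n)^2}{nk}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:random}
Let $\ell=\min(n,k)$, and suppose that $nk\geq10^8(m+\ell)^2$. With probability at least $1-Ke^{-\sqrt\ell/K}$, all conclusions of Proposition \ref{prop:dom} hold for the Haar random channel $\Phi$. In particular, $\Phi$ is strongly additive and $C(\Phi)=\chi(\Phi)$.
\end{theorem}

\begin{proof}
Passing to the complement exchanges $n$ and $k$, so we may assume that $\ell=n$. Then $k\geq10^8(m+n)$, and Proposition \ref{prop:random} gives both hypotheses of Theorem \ref{thm:main}.
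\end{proof}

\begin{remark}
In the linear regime, almost surely for large $n$, neither $\Phi$ nor its complement is entanglement breaking. An entanglement breaking channel has a family of Kraus operators of rank one, and for $\Phi$ these would lie in the span of the $G_iT$. But a generic $k$-dimensional space of $n\times m$ matrices contains no matrix of rank one when $k\leq(m-1)(n-1)$. The same argument applies to the complement.
\end{remark}

\section{Depolarizing noise and optimality of the criterion}\label{sec:noise}

For $0\leq\lambda\leq1$, let $\D_\lambda(X)=\lambda X+(1-\lambda)\trace(X)\I/n$ on $\M_n$. King \cite{king} proved that $\D_\lambda$ is strongly additive for all $\lambda$. We determine, up to a constant factor, how small $\lambda$ must be for $\D_\lambda\circ\Phi$ to be strongly additive whatever $\Phi$ is.

For the negative direction we follow the effect of noise on Hastings' counterexample, in the form given by Aubrun, Szarek and Werner \cite{asw}. They proved that there are absolute constants $a_1,a_2,a_3>0$ such that the Haar random channel with $k=\lfloor a_1n^2\rfloor$ and $m=\lfloor a_2n^2\rfloor$ satisfies
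\begin{equation}\label{eq:asw}
\max_\alpha\|\Phi(\alpha)-\I/n\|_2\leq a_3/n
\end{equation}
with probability tending to one as $n\to\infty$.

\begin{theorem}\label{thm:noise}
There is an absolute constant $K$ such that the following holds.
\begin{enumerate}
\item If $\lambda\leq10^{-3}/\sqrt n$, then $\D_\lambda\circ\Phi$ is strongly additive for every channel $\Phi$ with output dimension $n$.
\item If $K/\sqrt n\leq\lambda\leq1$, there is a channel $\Phi$ with output dimension $n$ such that $\Phi_\lambda=\D_\lambda\circ\Phi$ satisfies
\[
\Hmin(\Phi_\lambda\otimes\ol{\Phi_\lambda})<\Hmin(\Phi_\lambda)+\Hmin(\ol{\Phi_\lambda})\quad\text{and}\quad\eps(\Phi_\lambda)\leq K\lambda^2n .
\]
\end{enumerate}
In particular, strong additivity in Theorem \ref{thm:main} can fail if $10^{-6}$ is replaced by $K^3$.
\end{theorem}

\begin{proof}
We have $\eps(\D_\lambda)\leq\lambda^2n$ and $\D_\lambda(\alpha)\geq(1-\lambda)\I/n$. So the first item follows from Theorem \ref{thm:main}.

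In the second item $n\geq K^2$, so we may assume that $n$ is large. By Proposition \ref{prop:random}, we can choose $\Phi$ satisfying both \eqref{eq:asw} and $\eps(\Phi)=O(n)$. Then $\eps(\Phi_\lambda)=\lambda^2\eps(\Phi)=O(\lambda^2n)$. Every state $\beta$ on $\C^n$ satisfies
\begin{equation}\label{eq:H2}
H(\beta)\geq-\log\trace\beta^2\geq\log n-n\|\beta-\I/n\|_2^2 .
\end{equation}
Hence $\Hmin(\ol{\Phi_\lambda})=\Hmin(\Phi_\lambda)\geq\log n-a_3^2\lambda^2/n$.

Let $\Omega_r$ be the Bell state on $\C^r\otimes\C^r$. The Hayden--Winter bound \cite{hw} states that
\begin{equation}\label{eq:bell}
\trace\big[\Omega_n\,(\Phi\otimes\ol\Phi)(\Omega_m)\big]\geq\frac m{nk}.
\end{equation}
Here $m/(nk)\geq a/n$ for an absolute constant $a>0$. The map $\D_\lambda\otimes\D_\lambda$ is self-adjoint and sends $\Omega_n$ to $\lambda^2\Omega_n+(1-\lambda^2)\I/n^2$. Therefore the state $Z=(\Phi_\lambda\otimes\ol{\Phi_\lambda})(\Omega_m)$ satisfies $f:=\trace(\Omega_nZ)\geq a\lambda^2/n$. Data processing under the measurement $\{\Omega_n,\I-\Omega_n\}$ gives
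\[
2\log n-H(Z)=D(Z\|\I/n^2)\geq f\log(fn^2)+(1-f)\log(1-f)\geq f\big(\log(aK^2)-1\big).
\]
If $K$ is so large that $a(\log(aK^2)-1)>2a_3^2$, this exceeds $2a_3^2\lambda^2/n$, and additivity fails.

For the last claim, take $n\geq4K^2$ and $\lambda=K/\sqrt n\leq1/2$. All outputs of $\Phi_\lambda$ are then at least $\I/(2n)$.
\end{proof}

\section{Asymptotics of the capacity and of the entanglement cost}\label{sec:capacity}

We return to the regimes of \cite{cn}. For $c>0$, let
\[
\chi_c=\begin{cases}\dfrac1{2c}&\text{if }c\geq1,\\[2mm]\dfrac c2-\log c&\text{if }0<c<1.\end{cases}
\]

\begin{theorem}\label{thm:capacity}
For a sequence of Haar random channels with $n\to\infty$, the following holds almost surely.
\begin{enumerate}
\item Let $m\sim bn$ and $k\sim cn$, with $b,c>0$ and $c>10^8(b+\min(1,c))^2$. For all large $n$, the channel $\Phi$ is strongly additive, and
\[
C(\Phi)=\chi(\Phi)=\chi_c+o(1).
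\]
Uniformly over all states $\omega$ supported on the range of $V$,
\[
E_C(\omega)=E_F(\omega)=\log n-\chi_c+o(1).
\]
\item Let $m\sim bn$ and $k\sim cn$, with arbitrary $b,c>0$. Uniformly over all channels $\Psi$, both
\[
\Hmin(\Phi)+\Hmin(\Psi)-\Hmin(\Phi\otimes\Psi)\quad\text{and}\quad\chi(\Phi\otimes\Psi)-\chi(\Phi)-\chi(\Psi)
\]
are at most $\log\big(1+100(1+b)^2/c\big)+10+o(1)$.
\item Let $m=n$ and $k\sim cn^d$, with $c>0$ and $d>1$. For all large $n$, the channel $\Phi$ is strongly additive. If $d<2$, then $C(\Phi)\sim n/(2k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The additivity statements and the identities $C=\chi$ and $E_C=E_F$ follow from Theorem \ref{thm:random} and the Borel--Cantelli lemma. The second item follows in the same way from Theorem \ref{thm:bounded} and Proposition \ref{prop:random}.

It remains to evaluate one-channel quantities, and we do so as in \cite{hlw}. Let $\ell=\min(n,k)$ and $\ell'=\max(n,k)$. For a fixed unit vector $x$, the vector $Vx$ is uniform on the sphere. By Page's formula \cite{page,fk}, its mean entanglement entropy is $\log\ell-\ell/(2\ell')+O(1/\ell')$. This entropy is $K\log\ell$-Lipschitz on the sphere \cite{hlw}. By L\'evy's lemma, it deviates from its mean by more than $\delta$ with probability at most $2\exp(-nk\delta^2/(K\log^2\ell))$. Take a union bound over a net of mesh $1/(nk)$, which has at most $(3nk)^{2m}$ points. With probability at least $1-(nk)^{-2}$ we get, uniformly in $x$,
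\begin{equation}\label{eq:page}
H(\Phi(xx^*))=\log\ell-\frac{\ell}{2\ell'}+O\Big(\sqrt{\frac m{nk}}\,\log^{3/2}(nk)\Big).
\end{equation}
The same estimate then holds for $E_F(\omega)$, for every $\omega$ supported on the range of $V$. By \eqref{eq:eps} and \eqref{eq:H2}, we have $H(\Phi(\I/m))\geq\log n-\eps(\Phi)/m$. So \eqref{eq:msw} gives
\[
\chi(\Phi)=\log\frac n\ell+\frac\ell{2\ell'}+O\Big(\frac{\eps(\Phi)}m+\sqrt{\frac m{nk}}\,\log^{3/2}(nk)\Big).
\]
The error term is $o(1)$ in the first item. It is $o(n/k)$ in the third item when $d<2$.
\end{proof}

We end with three observations. First, the Bell output studied in \cite{cn} has entropy $2\log n-1/(2c^2)+o(1)$ for $c\geq1$, while product inputs reach $2\log n-1/c+o(1)$. In the range of item 1, no input does better than a product input, whether the partner is $\ol\Phi$, an independent channel or a tensor power of $\Phi$.

Second, the result does not extend to R\'enyi entropies of order $p>2$. In the range of item 1 with $c\geq1$, Proposition \ref{prop:random} shows that every output of $\Phi$ has R\'enyi entropy at least $\log(n/2)$. By \eqref{eq:bell}, the Bell output has R\'enyi entropy at most $\frac p{p-1}\log n+O(1)$. So, as in \cite{hw}, these same channels violate additivity by an unbounded amount for every $p>2$.

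Third, we have not optimized the constants, but some imbalance is needed for domination. For $c<1$ and the input $\Omega_m$, we have $I(B:R)\geq\log m-\log c-o(1)$ and $J\leq\log m$, so $\Phi$ is not dominated. By symmetry, its complement is not dominated for $c>1$. Whether Haar random channels are strongly additive throughout the linear regime, and in particular for $m=n=k$, remains open.

\end{document}
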